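# LEVEL-P and DEBIAS-P: Optimal Downlink Communication in Non-smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a Lipschitz average of convex functions on $\mathbb R^d$. The uplink is free, and the workers evaluate subgradients at points decoded from the server's messages. How many bits must the server send? Let $\kappa=L_0R_0/\varepsilon$, where $L_0$ is the Lipschitz constant, $R_0$ bounds the initial distance to a minimizer and $\varepsilon$ is the target accuracy. The compressed methods EF21-P and MARINA-P send $O(d\kappa^2)$ numbers, as many as the uncompressed subgradient method.

We determine the answer in high dimension, up to absolute constants, in two regimes. If the number of query points lies between order $\kappa^2$ and $\sqrt d$, the answer is $\Theta(d\kappa)$ bits. If quasi-polynomially many points may be queried, it drops to $\Theta(d\kappa^{2/3})$ bits, and it stays there up to $\exp(d^{1/4})$ points. Both upper bounds use $O(\kappa^2)$ rounds and a single broadcast stream, for any number of workers. Both lower bounds allow arbitrary randomized encodings and an unrestricted server.

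## 1 Introduction

We consider the federated optimization problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where worker $i$ holds a convex, possibly non-smooth, function $f_i$.

**The Downlink Bottleneck.** Before a worker can compute a useful subgradient, it must be told where to compute it. Sokolov and Richtárik (2024) isolate this cost by treating the uplink as free. With $K$ coordinates sent per round, their analysis of EF21-P and MARINA-P gives an error of order $L_0R_0\sqrt{d/(KT)}$ after $T$ rounds. The total downlink traffic is then of order $d\kappa^2$ for every $K$. They read this as a fundamental limitation of compression in non-smooth optimization.

**Is the Limitation Real?** We keep their architecture, in which workers decode a point, evaluate a subgradient and report back. Let $b$ be the total number of downlink bits per coordinate. The known error decays like $b^{-1/2}$. We show that the optimal decay is $b^{-1}$ when few subgradients are evaluated and $b^{-3/2}$ when many are. Extra queries therefore change the exponent, although the workers choose them without looking at their data.

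### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive absolute constants that may change between occurrences. Throughout, $d\ge2$, $\kappa:=L_0R_0/\varepsilon\ge1$ and $f^*:=\min f$.

**Assumption 1.** Each $f_i$ is convex, and $f$ is $L_0$-Lipschitz.

**Assumption 2.** The function $f$ has a minimizer $x^*$ with $\|x^*-x^0\|\le R_0$.

A *query* at $w$ returns $f_i(w)$ and a subgradient $\partial f_i(w)$, chosen by a fixed measurable rule. Averaging the replies gives the *cut*

$$c_w(z):=f(w)+\langle\partial f(w),z-w\rangle\le f(z).$$

**Definition 1 (Protocol without local steps).** All parties share a random string that is independent of the problem. Each round has two steps.

1. The server broadcasts a non-empty word of a prefix-free binary code.
2. Each worker queries finitely many points and returns the replies at no cost. The points depend only on its index, the shared string and the messages so far.

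The server may compute anything. It eventually outputs a point $\hat x$.

We measure two costs. The *downlink complexity* is the expected total number of broadcast bits. The *query budget* $Q$ bounds the number of distinct points queried in any run. Let $\mathsf B(d,\kappa,Q)$ be the least worst-case downlink complexity of a protocol with budget $Q$ that guarantees $\mathbb E f(\hat x)-f^*\le\varepsilon$ under Assumptions 1 and 2.

After rescaling and one query at $x^0$, we may take

$$L_0=R_0=1,\qquad x^0=0,\qquad f(0)=0,\qquad \varepsilon=1/\kappa .$$

We use these units unless stated otherwise.

### 1.2 Related work

**Downlink Compression.** EF21-P and MARINA-P were introduced for smooth problems by Gruntkowska et al. (2023, 2024). Non-smooth guarantees are due to Sokolov and Richtárik (2024) and Islamov et al. (2025). They do not improve on $d\kappa^2$ in the worst case.

**Fewer Rounds.** Randomized smoothing needs $O(d^{1/4}\kappa)$ rounds (Duchi et al., 2012; Scaman et al., 2018). Highly parallel methods need $\tilde O(d^{1/3}\kappa^{2/3})$ rounds (Bubeck et al., 2019; Carmon et al., 2023). Each round transmits a full vector, so neither helps when $d\ge\kappa^4$. Workers that take local steps need only $O(\kappa)$ rounds (Scaman et al., 2018; Lan et al., 2020; Palenzuela et al., 2025).

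**Lower Bounds.** The bit bounds of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) grow logarithmically in $1/\varepsilon$. The bounds of Gruntkowska et al. (2024), Tyurin (2025) and Islamov et al. (2025) concern zero-respecting methods with prescribed compressors. The last of these, like that of Mayekar and Tyagi (2020), concerns the uplink. None of them rules out a better downlink code.

**Techniques We Build On.** Our server runs a level method with averaged queries (Ben-Tal and Nemirovski, 2005; Lan, 2015; see also Cutkosky, 2019). Its messages use channel simulation (Harsha et al., 2010; Li and El Gamal, 2018), which Hegazy et al. (2024) connected to randomized smoothing. We also use the following ideas:

- learned shifts (Mishchenko et al., 2019) and error feedback (Seide et al., 2014);
- random playout (Rakhlin et al., 2012);
- reweighting of Gaussian samples (Bubeck et al., 2019; Carmon et al., 2023);
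- extrapolation in the noise level (Cook and Stefanski, 1994);
- added noise as a defence against adaptivity (Dwork et al., 2015).

The sources of our hard instances are credited in Section 5.

*Table 1. Downlink cost for $d\ge\kappa^5$, with constants omitted.*

| Method | Local steps | Downlink | Matching lower bound |
|---|---|---|---|
| Subgradient method, EF21-P, MARINA-P | no | $d\kappa^2$ floats | – |
| Randomized smoothing | no | $d^{5/4}\kappa$ floats | – |
| Highly parallel methods | no | $\tilde O(d^{4/3}\kappa^{2/3})$ floats | – |
| Local-step methods | yes | $d\kappa$ floats | – |
| **LEVEL-P** (this paper) | no | $d\kappa$ bits | for $Q\le\sqrt d$ |
| **DEBIAS-P** (this paper) | no | $d\kappa^{2/3}$ bits | for $Q\le\exp(d^{1/4})$ |

## 2 Contributions

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\kappa\ge C$, $d\ge\kappa^5$ and $n\ge1$,*

$$\mathsf B(d,\kappa,Q)=\begin{cases}\Theta(d\kappa)&\text{if }\ C\kappa^2\le Q\le\sqrt d,\\[2pt] \Theta(d\kappa^{2/3})&\text{if }\ \exp(C\ln^2d)\le Q\le\exp(d^{1/4}).\end{cases}$$

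The theorem combines three results.

- **Compression by a factor $\sqrt T$ is essentially free.** LEVEL-P uses one subgradient and $O(K)$ bits per round on average, for $K\ge1$. Its last iterate has expected error at most $L_0R_0\big(1/\sqrt T+d/(KT)\big)$.

- **Extra queries lower the exponent.** DEBIAS-P improves the second term to order $(d/(KT))^{3/2}$. Its downlink cost is below even that of the local-step methods in Table 1. Polynomially many queries come within a factor $(d\kappa)^\theta$ of this cost, for any fixed $\theta>0$.

- **Both exponents are optimal.** The lower bounds count bits. They assume nothing about the encoding or about the span of the iterates.

## 3 LEVEL-P

Both methods use a compressor whose error is exactly Gaussian.

**Lemma 1 (Gaussian compressor).** *Fix $\nu>0$. Using fresh shared randomness, a server holding $v\in\mathbb R^d$ can send a prefix-free message from which the workers decode a vector $\mathcal G_\nu(v)\sim N(v,\nu^2I)$. The expected length is at most $10+3\|v\|^2/\nu^2$ bits.*

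> **Algorithm 1: LEVEL-P**
>
> **Input:** horizon $T$, budget $K\in(0,d]$, level $\ell$.
>
> Set $\alpha=K/d$, $\nu=\sqrt d/(K\sqrt T)$ and $h^1=P^0=0$. Let $\mathcal Z^1$ be the closed unit ball.
>
> **For** $t=1,\dots,T$:
>
> 1. The server finds the point $z^t$ of least norm in $\mathcal Z^t$.
> 2. It broadcasts $\mathcal G_\nu(z^t-h^t)$, and all parties form $m^t=h^t+\mathcal G_\nu(z^t-h^t)$.
> 3. All parties set $P^t=P^{t-1}+m^t$ and $h^{t+1}=(1-\alpha)h^t+\alpha m^t$.
> 4. The workers query $w^t=(P^t+\nu\sqrt{T-t}\,u^t)/t$, where $u^t\sim N(0,I)$ is fresh and shared.
> 5. The server sets $\mathcal Z^{t+1}=\mathcal Z^t\cap\{c_{w^t}\le\ell\}$. If this set is empty, it keeps $\mathcal Z^{t+1}=\mathcal Z^t$.
>
> **Output:** $w^T=P^T/T$.

A Polyak step projects the current iterate onto one halfspace $\{c_w\le f^*\}$. LEVEL-P projects the starting point onto all halfspaces seen so far. As a result, $z^t$ has bounded quadratic variation at every time scale, and the slowly moving shift $h^t$ predicts it well. The perturbation in step 4 stands in for the compression noise of the rounds still to come.

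**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\ell$, LEVEL-P sends at most $(10+12K)T$ bits in expectation. If $\ell\ge f^*$, then*

$$\mathbb E f(w^T)\le\ell+\frac1{\sqrt T}+\frac d{KT}.$$

The choice $\ell=f^*$ uses the same information as the Polyak stepsize. A search over levels removes this requirement at the cost of a constant factor.

**Corollary 1.** *Without knowing $f^*$, one can reach expected error $\varepsilon$ with $O(\kappa^2)$ rounds, one query point per round and $O(\kappa^2+d\kappa)$ expected bits.*

## 4 DEBIAS-P

In LEVEL-P the compression noise accumulates in $P^t$. Error feedback makes this noise stationary and much smaller. However, the replies then depend on noise that the feedback is about to remove, and the resulting bias breaks the analysis.

The next lemma removes the bias. It recovers a Gaussian average from samples that are all centred at the same wrong point. We write $\|F\|_q=(\mathbb E\|F(X)\|^q)^{1/q}$ for $X\sim N(0,I)$.

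**Lemma 2 (Debiasing).** *Let $0<\rho\le1/4$ and $0<\delta<1$. Put*

$$p=\left\lceil\frac{\ln(2/\delta)}{\ln(1/(2\rho))}\right\rceil,\qquad N=\left\lceil\frac{8(30d)^p}{\delta^2}\right\rceil .$$

*Let $\xi,u_1,\dots,u_N$ be independent $N(0,I_d)$ vectors, and let $X_j=\rho\xi+\sqrt{1-\rho^2}\,u_j$. There is an explicit real function $\omega$ such that every vector-valued $F$ with $\|F\|_4<\infty$ satisfies*

$$\mathbb E\Big\|\frac1N\sum_{j=1}^N\omega(\xi,X_j)F(X_j)-\mathbb E F(X)\Big\|\le\delta\|F\|_4 .$$

Below, an affine function is identified with its $d+1$ coefficients.

> **Algorithm 2: DEBIAS-P**
>
> **Input:** $T$, $K\in(0,d]$, $\ell$ and $\rho\in(0,1/4]$.
>
> Take $\alpha,\nu,h^1,\mathcal Z^1$ from Algorithm 1. Set $\tau=\nu/\sqrt{\alpha(2-\alpha)}$, $\sigma=\tau/\rho$ and $\eta=1/(2\sqrt{dT})$. Take $N,\omega$ from Lemma 2 with $\delta=1/(13dT^3)$. Let $S^0=0$, and draw a shared $P^0\sim N(0,\tau^2I)$.
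>
> **For** $t=1,\dots,T$:
>
> 1. The server finds the point $z^t$ of least norm in $\mathcal Z^t$. It sets $S^t=S^{t-1}+z^t$ and $v^t=z^t+\alpha(S^{t-1}-P^{t-1})$.
> 2. It broadcasts $\mathcal G_\nu(v^t-h^t)$, and all parties form $m^t=h^t+\mathcal G_\nu(v^t-h^t)$.
> 3. All parties set $P^t=P^{t-1}+m^t$ and $h^{t+1}=(1-\alpha)h^t+\alpha m^t$.
> 4. The workers query $w_j^t=(P^t+\sigma\sqrt{1-\rho^2}\,u_j^t)/t$ for $j\le N$, where the $u_j^t\sim N(0,I)$ are fresh and shared.
> 5. The server computes
> $$\hat c^t=\frac1N\sum_{j=1}^N\omega\Big(\frac{P^t-S^t}\tau,\frac{tw_j^t-S^t}\sigma\Big)c_{w_j^t}.$$
> It adds a fresh mask, uniform on $[-\eta,\eta]^{d+1}$, to obtain $\tilde c^t$.
> 6. It sets $\mathcal Z^{t+1}=\mathcal Z^t\cap\{\tilde c^t\le\ell+1/\sqrt T\}$. If this set is empty, it keeps $\mathcal Z^{t+1}=\mathcal Z^t$.
>
> **Output:** $P^T/T$.

Debiasing and masking make the server's trajectory almost independent of the compression noise. The noise can then persist over many rounds without harm.

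**Theorem 3.** *Let Assumptions 1 and 2 hold. For every $\ell$, DEBIAS-P sends at most $(10+60K)T$ bits in expectation. If $\ell\ge f^*$, then*

$$\mathbb E f(P^T/T)\le\ell+\frac5{\sqrt T}+\frac2\rho\Big(\frac d{KT}\Big)^{3/2}.$$

The parameter $\rho$ trades bits against queries.

**Corollary 2.** *Without knowing $f^*$, one can reach expected error $\varepsilon$ in $O(\kappa^2)$ rounds in either of the following ways.*

1. ***(Quasi-polynomial budget.)*** *Use $O(\kappa^2+d\kappa^{2/3})$ expected bits and $\exp(O(\ln^2(d\kappa)))$ queries.*
2. ***(Polynomial budget.)*** *For any $\theta\in(0,1]$, use $O(\kappa^2+d\kappa^{2/3}(d\kappa)^\theta)$ expected bits and $(d\kappa)^{O(1/\theta)}$ queries.*

## 5 Lower Bounds

The first bound shows that LEVEL-P can be beaten only if the number of queries grows with the dimension.

**Theorem 4.** *If $\kappa\ge C$ and $d\ge C\kappa^2$, then $\mathsf B(d,\kappa,Q)+Q^2\ge c\,d\kappa$.*

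The hard objective is the residual norm of a nearly square Gaussian linear system. Braverman et al. (2020) used the Wishart posterior to bound the number of queries for such systems. Dorn et al. (2026) use the posterior inverse for gradient-free lower bounds. To count bits, we combine a trace identity that holds for all adaptive queries with a determinant estimate for queries that have short descriptions.

The second bound shows that DEBIAS-P is optimal.

**Theorem 5.** *If $\kappa\ge C$ and $d\ge C\kappa^{10/3}\ln(\kappa Q)$, then $\mathsf B(d,\kappa,Q)\ge c\,d\kappa^{2/3}$. This remains true if $f^*$ is known.*

The hard objective hides the function of Nemirovski (1994) in a random subspace, as in the memory lower bound of Marsden et al. (2022). The exponent $2/3$ arises as it does for ball optimization oracles (Carmon et al., 2020).

Theorem 1 follows from Corollaries 1 and 2 and Theorems 4 and 5. Indeed, $d\ge\kappa^5$ gives $\kappa^2\le d$. For $Q\le\exp(d^{1/4})$ it also gives $\kappa^{10/3}\ln(\kappa Q)\le2d^{11/12}$.

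**Remark 1 (Worker-specific messages).** MARINA-P may send a different message to each worker. Broadcasting the concatenation of such messages gives a protocol as in Definition 1, so both lower bounds apply to the total downlink traffic. They also apply to a single link: take $f_1=nf$ and $f_i=0$ for $i>1$.

## 6 Conclusion and Future Directions

Downlink compression gives a polynomial worst-case saving in non-smooth convex optimization, without local steps and without similarity between workers. In high dimension, the optimal cost is $\Theta(d\kappa)$ bits with few queries and $\Theta(d\kappa^{2/3})$ bits with many.

We do not determine the exact trade-off between $\sqrt d$ and quasi-polynomially many queries, or the complexity in low dimension. Our server stores all cuts and solves a convex quadratic program in every round. We do not bound the encoder's running time, and DEBIAS-P is a complexity result rather than a practical method. Cheaper implementations and stochastic oracles are natural next steps.

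## References

- D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- A. Ben-Tal, A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program., 2005.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- J. R. Cook, L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
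- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
- C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. ICML, 2023.
- K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. NeurIPS, 2024.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
- M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.
- R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. ICML, 2025.
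- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
- G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- R. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
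- K. Palenzuela, A. Dadras, A. Yurtsever, T. Löfstedt. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627, 2025.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- I. Sokolov, P. Richtárik. MARINA-P: Superior performance in non-smooth federated optimization with adaptive stepsizes. arXiv:2412.17082, 2024.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

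# APPENDIX

## A Basic Facts and Inequalities

**(F1) Mehler's formula.** Let $F=\sum_{k\ge0}F_k$ be the orthogonal Hermite decomposition of $F\in L^2(N(0,I))$, so that $F_0=\mathbb EF$. For independent standard Gaussians $\xi,u$ and $0\le r<1$,

$$\mathbb E\big[F(r\xi+\sqrt{1-r^2}\,u)\mid\xi\big]=\sum_kr^kF_k(\xi).$$

**(F2) Gaussian matrices** (Davidson and Szarek, 2001). Let $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$.

**(F3) Spherical concentration.** If $v$ is uniform on the unit sphere of an $a$-dimensional subspace, then $\Pr(|\langle v,x\rangle|>t)\le2\exp(-at^2/(2\|x\|^2))$.

**(F4) Wishart matrices** (Muirhead, 1982, Section 3.2). Let $\mathcal W_a(N)$ be the law of $XX^\top$ for an $a\times N$ standard Gaussian $X$, where $N\ge a+2$. Let $W\sim\mathcal W_a(N)$ and fix a unit vector $v$. Then

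$$\frac1{v^\top W^{-1}v}\sim\chi^2_{N-a+1},\qquad \mathbb EW^{-1}=\frac I{N-a-1}.$$

Moreover, $Wv=sv+\sqrt s\,g$, where $s\sim\chi_N^2$ and $g$ is standard Gaussian on $v^\perp$. The Schur complement $W-Wvv^\top W/s$ has law $\mathcal W_{a-1}(N-1)$ on $v^\perp$. This complement, $s$ and $g$ are independent.

**Proof of Lemma 1.** By scaling, take $\nu=1$. Let $Z_1,Z_2,\dots$ be shared independent standard Gaussians. If $v=0$, send the index $1$.

Otherwise, let $r(x)=\exp(\langle v,x\rangle-\|v\|^2/2)$. The server privately draws $X\sim N(v,I)$ and then $H$ uniform on $[0,r(X)]$. It sends the first index $J$ with $r(Z_J)\ge H$, and the workers decode $Z_J$. Given $H$, both $X$ and $Z_J$ are standard Gaussians conditioned on $\{r\ge H\}$. Hence $Z_J\sim N(v,I)$.

Put $a=\langle X,v\rangle/\|v\|\sim N(\|v\|,1)$. Given $(X,H)$, the index $J$ is geometric with success probability at least

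$$\Pr(N(0,1)\ge a)\ge(2\pi)^{-1/2}e^{-(|a|+1)^2/2}\ge e^{-a^2-2}.$$

By Jensen's inequality, $\mathbb E\ln J\le\|v\|^2+3$. The Elias gamma code uses at most $1+2\log_2J\le1+3\ln J$ bits. ∎

## B Missing Proofs for LEVEL-P

We first prove two key bounds and a descent lemma. They apply to both algorithms. Let $z^{T+1}$ be the point of least norm in $\mathcal Z^{T+1}$. Define $\bar z^1=0$ and $\bar z^{t+1}=(1-\alpha)\bar z^t+\alpha z^t$.

**Lemma 3 (Key bounds).** *In every run,*

$$\sum_{t=1}^T\|z^{t+1}-z^t\|\le\sqrt T,\qquad\sum_{t=1}^T\|z^t-\bar z^t\|^2\le\frac1\alpha .$$

*Proof.* The sets $\mathcal Z^t$ are non-empty, closed, convex and nested. For $s\le t$ we have $z^t\in\mathcal Z^s$, so $\langle z^s,z^t-z^s\rangle\ge0$. Equivalently,

$$\|z^t-z^s\|^2\le\|z^t\|^2-\|z^s\|^2.\tag{1}$$

Thus $\sum_t\|z^{t+1}-z^t\|^2\le1$, and Cauchy–Schwarz gives the first bound.

Since $z^1=0$, the vector $\bar z^t$ is a convex combination of $z^1,\dots,z^t$. Let $b_t\in[0,1]$ be the same combination of their squared norms, so that $b_{t+1}=(1-\alpha)b_t+\alpha\|z^t\|^2$. By Jensen's inequality and (1),

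$$\|z^t-\bar z^t\|^2\le\|z^t\|^2-b_t=(b_{t+1}-b_t)/\alpha .$$

Summing gives the second bound. ∎

**Lemma 4 (Descent lemma).** *Let $\phi_0(Y)=\|Y\|$, and let $\phi_t(Y)=tf(Y/t)$ for $t\ge1$. For all $Y,z$ and $t\ge1$,*

$$\phi_t(Y)\le\phi_{t-1}(Y-z)+c_{Y/t}(z).$$

*Proof.* For $t=1$, we have $f(Y)-c_Y(z)=\langle\partial f(Y),Y-z\rangle\le\|Y-z\|$. For $t\ge2$, put $w=Y/t$. Since $c_w$ is affine and lies below $f$,

$$tf(w)=tc_w(w)=(t-1)\,c_w\Big(\frac{Y-z}{t-1}\Big)+c_w(z)\le\phi_{t-1}(Y-z)+c_w(z).\qquad∎$$

### B.1 Proof of Theorem 2

By Lemma 1, $m^t=z^t+\nu\zeta^t$, where $\zeta^t$ is standard Gaussian given all earlier rounds. Note that $1/(\alpha\nu^2)=KT$.

**1. Communication.** We have

$$h^t-\bar z^t=\alpha\nu\sum_{s<t}(1-\alpha)^{t-1-s}\zeta^s .$$

The $\zeta^s$ are independent, so $\mathbb E\|h^t-\bar z^t\|^2\le\alpha\nu^2d=\nu^2K$. By Lemma 3,

$$\frac1{\nu^2}\sum_t\mathbb E\|z^t-h^t\|^2\le\frac2{\alpha\nu^2}+2KT=4KT .$$

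Lemma 1 now gives the bit bound.

**2. Convergence.** Let $\ell\ge f^*$. Every cut satisfies $c_w(x^*)\le\ell$, so $x^*$ lies in every $\mathcal Z^t$ and no cut is discarded. Cuts are $1$-Lipschitz, and therefore

$$c_{w^t}(z^t)\le\ell+\|z^{t+1}-z^t\|.$$

For $0\le t\le T$, put $Y^t=P^t+\nu\sqrt{T-t}\,u^t$, where $u^0$ is an auxiliary standard Gaussian. The vector

$$Y^t-z^t=P^{t-1}+\nu\big(\zeta^t+\sqrt{T-t}\,u^t\big)$$

has the same law as $Y^{t-1}$. Lemma 4 therefore gives

$$\mathbb E\phi_t(Y^t)\le\mathbb E\phi_{t-1}(Y^{t-1})+\ell+\mathbb E\|z^{t+1}-z^t\| .$$

Sum over $t$, and use Lemma 3 and $\mathbb E\phi_0(Y^0)\le\nu\sqrt{Td}=d/K$. This yields $T\,\mathbb Ef(w^T)\le d/K+T\ell+\sqrt T$. ∎

### B.2 Proof of Corollary 1

**Lemma 5 (Unknown optimal value).** *Suppose that, for each $\Delta\in(0,1]$, a routine takes a level $\ell$ known only to the server and returns a point $w$ known to the workers. Suppose that $\mathbb Ef(w)\le\ell+\Delta/2$ whenever $\ell\ge f^*$. Let $J=\lceil\log_2(2/\varepsilon)\rceil$.*

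*Then expected error $\varepsilon$ can be reached, without knowing $f^*$, by making $16(J-j+1)$ calls with $\Delta=2^{-j}$ for each $j=1,\dots,J$ and querying their outputs. In particular, a cost of $O(\Delta^{-a})$ per call, with $2/3\le a\le2$, sums to $O(\varepsilon^{-a})$.*

*Proof.* Let $f_{\rm best}$ be the least value among $f(0)$ and the outputs so far. In stage $j$, put $\Delta_j=2^{-j}$ and make each call with the current value of $\ell=f_{\rm best}-\Delta_j$. At the end, return the best point.

The gap $G=f_{\rm best}-f^*$ is non-negative and non-increasing. Initially $G\le1=2\Delta_1$. While $G\ge\Delta_j$, each call lowers $G$ by at least $\Delta_j/2$ in conditional expectation.

Suppose that $G\le2\Delta_j$, and let $\pi$ be the probability that $G\ge\Delta_j$ after eight more calls. The expected decrease over these calls is at least $4\pi\Delta_j$ and at most $2\Delta_j$. Hence $\pi\le1/2$.

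Say that stage $j$ fails if it ends with $G\ge\Delta_j$. Stage $j$ is the first to fail with probability at most $4^{-(J-j+1)}$, and in that case the final gap is at most $2\Delta_j$. Therefore

$$\mathbb EG\le\Delta_J+\sum_{j=1}^J4^{-(J-j+1)}\cdot2\Delta_j\le2\Delta_J\le\varepsilon .$$

The cost bound follows from $\sum_{i\ge0}(i+1)2^{-ai}=O(1)$. ∎

To prove the corollary, use LEVEL-P with $T=\lceil16/\Delta^2\rceil$ and $K=d/\sqrt T$. By Theorem 2, it meets the hypothesis of Lemma 5 with $O(\Delta^{-2})$ rounds and $O(\Delta^{-2}+d/\Delta)$ expected bits. ∎

## C Missing Proofs for DEBIAS-P

**Proof of Lemma 2.** Define nodes and Lagrange weights by

$$r_i=\rho\Big(1-\frac i{p\sqrt d}\Big),\qquad\lambda_i=\prod_{j\ne i}\frac{r_j}{r_j-r_i},\qquad i=0,\dots,p .$$

Then $\sum_i\lambda_i\pi(r_i)=\pi(0)$ for every polynomial $\pi$ of degree at most $p$. Also,

$$\sum_i|\lambda_i|\le\sum_i\frac{(p\sqrt d)^p}{i!\,(p-i)!}=\frac{(2p\sqrt d)^p}{p!}\le(2e\sqrt d)^p .$$

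Let $\Lambda_r$ be the density of an $r$-correlated pair of standard Gaussian vectors with respect to a $\rho$-correlated pair. Set $\omega=\sum_i\lambda_i\Lambda_{r_i}$.

**1. Bias.** Both pairs have the same first marginal. By (F1),

$$\mathbb E[\omega(\xi,X_1)F(X_1)\mid\xi]=F_0+\sum_{k>p}\beta_kF_k(\xi),\qquad\beta_k=\sum_i\lambda_ir_i^k .$$

Apply the Lagrange remainder formula to $r\mapsto r^k$ at $r=0$. For $k>p$ it gives

$$|\beta_k|\le\binom k{p+1}\rho^{k-p-1}\prod_ir_i\le(2\rho)^k\le\delta/2 .$$

By orthogonality, the conditional bias has $L^2$ norm at most $\delta\|F\|_2/2\le\delta\|F\|_4/2$.

**2. Variance.** Under correlation $r$, the $2d$ coordinates of $(\xi\pm X_1)/\sqrt2$ are independent with variances $1\pm r$. Replacing $\rho$ by $r_i$ multiplies each variance by some $s=1+x$ with $|x|\le1/(3\sqrt d)$.

A Gaussian integral shows that the corresponding one-dimensional likelihood ratio has fourth moment $(s^3(4-3s))^{-1/2}$. Moreover,

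$$s^3(4-3s)=1-6x^2-8x^3-3x^4\ge1-9x^2\ge1-1/d .$$

Hence $\mathbb E\Lambda_{r_i}^4\le(1-1/d)^{-d}\le4$, and $(\mathbb E\omega^4)^{1/4}\le\sqrt2\,(2e\sqrt d)^p$.

Given $\xi$, the $N$ summands are independent and identically distributed. By Cauchy–Schwarz, the $L^2$ distance between their average and its conditional mean is at most

$$\sqrt2\,(2e\sqrt d)^p\|F\|_4/\sqrt N\le\delta\|F\|_4/2 .$$

Adding the two errors proves the lemma. ∎

### C.1 Proof of Theorem 3

By Lemma 1, $m^t=v^t+\nu\zeta^t$, where $\zeta^t$ is standard Gaussian given all earlier rounds. The tracking error $e^t=P^t-S^t$ satisfies

$$e^t=(1-\alpha)e^{t-1}+\nu\zeta^t,\qquad m^t=z^t+e^t-e^{t-1}.$$

By the choice of $\tau$, we have $e^t\sim N(0,\tau^2I)$ for every $t$. Since $\tau\le\nu/\sqrt\alpha$,

$$\alpha\tau\sqrt d\le\nu\sqrt K,\qquad\frac{\tau\sqrt d}T\le\Big(\frac d{KT}\Big)^{3/2}.\tag{2}$$

**1. Communication.** We have

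$$h^t-\bar z^t=\alpha\sum_{s=1}^{t-1}(1-\alpha)^{t-1-s}(e^s-e^{s-1}).$$

For $t\ge2$, the coefficient of $e^{t-1}$ is $\alpha$, the other coefficients are non-positive, and all of them sum to zero. Their absolute values therefore sum to $2\alpha$.

Since $v^t=z^t-\alpha e^{t-1}$, the difference between $v^t-h^t$ and $z^t-\bar z^t$ has $L^2$ norm at most $3\alpha\tau\sqrt d\le3\nu\sqrt K$. By Lemma 3,

$$\frac1{\nu^2}\sum_t\mathbb E\|v^t-h^t\|^2\le2KT+18KT .$$

Lemma 1 gives the bit bound.

Now let $\ell\ge f^*$. We will prove that

$$\mathbb Ef(S^T/T)\le\ell+\frac5{\sqrt T}+\frac{\sigma\sqrt d}T.\tag{3}$$

This implies the theorem by (2), because $\sigma=\tau/\rho$ and $\mathbb E\|P^T-S^T\|\le\tau\sqrt d$.

The point $S^T/T$ always lies in the unit ball, so $f(S^T/T)\le\ell+2$. We may therefore assume that $\sigma\sqrt d\le2T$.

**2. An ideal process.** Consider the algorithm with $\hat c^t$ replaced by the exact average

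$$\bar c^t=\mathbb E_X\,c_{(S^t+\sigma X)/t},\qquad X\sim N(0,I).$$

The mask is still added. The function $\bar c^t$ is a $1$-Lipschitz affine minorant of $f$. On the unit ball, the mask changes its value by at most $\eta(1+\sqrt d)\le1/\sqrt T$. Thus $x^*$ lies in every $\mathcal Z^t$, and

$$\bar c^t(z^t)\le\ell+2/\sqrt T+\|z^{t+1}-z^t\| .$$

Put $\Phi_t=\mathbb E_X\phi_t(S^t+\sigma X)$. Averaging Lemma 4 gives $\Phi_t\le\Phi_{t-1}+\bar c^t(z^t)$, and $\Phi_0\le\sigma\sqrt d$. By Jensen's inequality and Lemma 3, every ideal run satisfies

$$f(S^T/T)\le\frac{\Phi_T}T\le\ell+\frac3{\sqrt T}+\frac{\sigma\sqrt d}T.\tag{4}$$

**3. Accuracy of the estimator in the ideal process.** There, $S^t$ is a function of the earlier masks alone. It is therefore independent of $\xi=e^t/\tau$ and of the $u_j^t$.

Condition on $S^t$ and put $F(X)=c_{(S^t+\sigma X)/t}$. We have $(tw_j^t-S^t)/\sigma=\rho\xi+\sqrt{1-\rho^2}\,u_j^t$, so Lemma 2 applies to the formula defining $\hat c^t$.

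Since $f(0)=0$, the coefficient vector of $c_w$ has norm at most $1+2\|w\|$. Hence $\|F(X)\|\le3+2\sigma\|X\|$, and $\|F\|_4\le3+3\sigma\sqrt d\le9T$. We conclude that

$$\mathbb E_{\rm ideal}\|\hat c^t-\bar c^t\|\le9T\delta .$$

**4. Coupling.** View each process as generating $P^0$ and then, for each $t$, the variables $\zeta^t$, $(u_j^t)_j$ and $\tilde c^t$. The two processes have the same transition laws except when drawing $\tilde c^t$.

At that step, given a common history, both laws are uniform on translates of $[-\eta,\eta]^{d+1}$. Their total variation distance is at most

$$\frac{\sqrt{d+1}}{2\eta}\|\hat c^t-\bar c^t\|\le\sqrt2\,d\sqrt T\,\|\hat c^t-\bar c^t\|.$$

Couple the processes maximally at each step. The probability that they first disagree in round $t$ is at most the expectation of this bound in the ideal process. They therefore ever disagree with probability at most

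$$T\cdot\sqrt2\,d\sqrt T\cdot9T\delta\le1/\sqrt T .$$

Use (4) when they agree and $f(S^T/T)\le\ell+2$ otherwise. This proves (3). ∎

### C.2 Proof of Corollary 2

Take $\rho=1/4$ for part 1 and $\rho=(d\kappa)^{-\theta}/4$ for part 2. Given $\Delta$, let $T=\lceil196/\Delta^2\rceil$.

If $\rho T\ge1$, run DEBIAS-P with $K=d(\rho T)^{-2/3}$. For $\ell\ge f^*$, Theorem 3 gives expected value at most $\ell+7/\sqrt T\le\ell+\Delta/2$. The cost is $O(T+dT^{1/3}\rho^{-2/3})$ bits. If $\rho T<1$, run LEVEL-P with $K=d/\sqrt T$, which meets the same bounds.

Lemma 5 gives the stated numbers of rounds and bits. Each call makes at most $TN+1$ queries, and $T=O(\kappa^2)$. In Lemma 2, $p=O(\ln(d\kappa))$ for part 1 and $p=O(1/\theta)$ for part 2. This gives the query bounds. ∎

## D Missing Proofs for the Lower Bounds

Notation in this section is local, and all workers hold the same function.

Consider a protocol with expected error at most $\varepsilon$ and downlink complexity $B$. Stop it, with output $0$, before it exceeds $10B$ bits or $Q$ query points. We apply this rule on all inputs, including those that violate the assumptions. By Markov's inequality, on every valid input the stopped protocol has error at most $10\varepsilon$ with probability at least $0.8$.

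For a given input distribution, we may fix all the protocol's randomness without lowering its average success probability. The protocol is then deterministic. Its sequence of query points is determined by the broadcast string, so it belongs to a fixed list of at most $2^{10B+1}$ sequences.

**Lemma 6 (Key bound).** *Let $A\sim\mathcal W_D(N)$ with $N=D+m$ and $m\ge2$. Let $1\le q\le D/8$. Suppose that $v_1,\dots,v_q$ are orthonormal and satisfy two conditions:*

1. *Each $v_t$ is a function of $Av_1,\dots,Av_{t-1}$.*
2. *The sequence belongs to a fixed list of $\mathcal N$ orthonormal sequences.*

*Then $V=[v_1,\dots,v_q]$ and $H=V^\top AV$ satisfy*

$$\mathbb E\,\frac{N-1}{\lambda_{\min}(H)}\le2+\frac{16(\ln\mathcal N+q^2)}{m-1}.$$

*Proof.* Let $\Pi_t$ be the projection onto $\{v_1,\dots,v_t\}^\perp$. Put

$$Y_t=\Pi_tA[v_1,\dots,v_t],\qquad G=H^{-1}Y_q^\top .$$

Define the successive Schur complements by $A_0=A$ and

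$$s_t=v_t^\top A_{t-1}v_t,\qquad A_t=A_{t-1}-A_{t-1}v_tv_t^\top A_{t-1}/s_t .$$

The matrix $A-A_{t-1}$ is determined by the first $t-1$ products, and its range is their span. Hence, given the past, observing $Av_t$ is equivalent to observing $A_{t-1}v_t$. Condition 1, (F4) and induction give two facts:

- Given the first $t-1$ products, $s_t\sim\chi^2_{N-t+1}$ and $\Pi_tA_{t-1}v_t=\sqrt{s_t}\,g_t$, where $g_t$ is standard Gaussian on the range of $\Pi_t$.
- Given the first $t$ products, $A_t\sim\mathcal W_{D-t}(N-t)$ on that range.

**1. A trace identity.** With $A_q$ inverted on its range, block inversion gives

$$\operatorname{tr}A^{-1}=\operatorname{tr}H^{-1}+\operatorname{tr}(GA_q^{-1}G^\top)+\operatorname{tr}A_q^{-1}.$$

By (F4), the left side has mean $D/(m-1)$. Given all $q$ products, $A_q^{-1}$ has mean $\Pi_q/(m-1)$. Therefore

$$(m-1)\,\mathbb E\operatorname{tr}H^{-1}+\mathbb E\operatorname{tr}(GG^\top)=q.\tag{5}$$

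**2. Determinants.** Almost surely every $Y_t$ has full column rank, because this holds for each of the finitely many listed sequences. Let $\beta_t$ be the squared norm of the projection of $v_t$ onto the column space of $Y_{t-1}$, with $\beta_1=0$.

By the matrix determinant lemma, replacing $Y_{t-1}$ by $\Pi_tY_{t-1}$ multiplies its Gram determinant by $1-\beta_t$. The last column of $Y_t$ equals $\sqrt{s_t}\,g_t$ plus a combination of the columns of $\Pi_tY_{t-1}$. Appending it multiplies the Gram determinant by $s_tr_t$. Here $r_t\sim\chi^2_{D-2t+1}$ is the squared distance from $g_t$ to the span of those columns.

With $J=-\sum_t\ln(1-\beta_t)$, we obtain

$$\det H=\prod_ts_t,\qquad\det(GG^\top)=e^{-J}\prod_t\frac{r_t}{s_t}.\tag{6}$$

**3. A short list makes $J$ small.** First fix one sequence from the list. Conjugating $A$ by an orthogonal map that fixes $v_1,\dots,v_{t-1}$ preserves the law of $A$ and the values $\beta_1,\dots,\beta_{t-1}$. It applies the same map to the column space of $Y_{t-1}$.

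Given these values, the column space is therefore a uniform $(t-1)$-dimensional subspace of a space of dimension $D-t+1$. So the $\beta_t$ are independent, and for $t\ge2$,

$$\beta_t\sim\mathrm{Beta}(a,b),\qquad a=\frac{t-1}2,\qquad b=\frac{D-2t+2}2\ge\frac{3D}8 .$$

Put $\lambda=D/8$. Since $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$,

$$\ln\mathbb E(1-\beta_t)^{-\lambda}=\ln\frac{\Gamma(b-\lambda)\Gamma(a+b)}{\Gamma(b)\Gamma(a+b-\lambda)}\le\frac{2\lambda a}{b-\lambda}\le a .$$

Thus $\mathbb Ee^{DJ/8}\le e^{q^2/4}$ for a fixed sequence. Summing over the list gives $\mathbb Ee^{DJ/8}\le\mathcal Ne^{q^2/4}$ for the adaptive sequence. By Jensen's inequality,

$$D\,\mathbb EJ\le8\ln\mathcal N+2q^2.\tag{7}$$

**4. Combining the estimates.** Let $M_1=(N-1)H^{-1}$ and $M_2=(N-1)GG^\top/D$. Since $N-1=(m-1)+D$, identity (5) becomes

$$(m-1)\,\mathbb E(\operatorname{tr}M_1-q)+D\,\mathbb E(\operatorname{tr}M_2-q)=0 .$$

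Apply $x-1-\ln x\ge\max\{0,x/2-1\}$ to the eigenvalues. This gives

$$\operatorname{tr}M_1-q\ge\ln\det M_1+\tfrac12\lambda_{\max}(M_1)-1,\qquad\operatorname{tr}M_2-q\ge\ln\det M_2 .$$

Together with (6), these inequalities yield

$$(m-1)\,\mathbb E\Big[\frac{\lambda_{\max}(M_1)}2-1\Big]\le(N-1)\sum_t\mathbb E\ln\frac{s_t}{N-1}+D\sum_t\mathbb E\ln\frac D{r_t}+D\,\mathbb EJ .$$

The first term on the right is at most $q$, since $\mathbb Es_t\le N$. The second is at most $5q^2$, since

$$\mathbb E\ln\frac D{r_t}\le\mathbb E\frac D{r_t}-1=\frac{2t+1}{D-2t-1}\le\frac{5q}D .$$

By (7), the whole right side is at most $8(\ln\mathcal N+q^2)$. ∎

### D.1 Proof of Theorem 4

Rescale so that $L_0=3$ and $R_0=2$, and hence $\varepsilon=6/\kappa$. Define $k$ by $10\varepsilon=1/(1280k)$, so that $k=\Theta(\kappa)$. Put

$$m=\lceil d/k\rceil,\qquad D=d+1,\qquad N=D+m,\qquad q=Q+1 .$$

If $q>D/8$, then $Q^2\ge cd\kappa$ already. We therefore assume that $q\le D/8$.

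**1. The instance.** Let $M\in\mathbb R^{N\times d}$ and $b\in\mathbb R^N$ be independent and standard Gaussian. Set

$$f(y)=\frac1{\sqrt d}\Big\|My+\frac b{\sqrt k}\Big\| .$$

Let $A=[b,M]^\top[b,M]\sim\mathcal W_D(N)$ and $x(y)=(k^{-1/2},y)$. Then $f(y)^2=x(y)^\top Ax(y)/d$. The reply at $y$ is determined by $y$ and $Ax(y)$.

The minimizer is $y^*=-(M^\top M)^{-1}M^\top b/\sqrt k$, and $dk(f^*)^2\sim\chi^2_{m+1}$. Given $M$, we have $\sqrt k\,y^*\sim N(0,(M^\top M)^{-1})$. By (F4), $k\|y^*\|^2$ is distributed as a ratio $\chi_d^2/\chi^2_{m+2}$ of independent variables.

Since $k\ge C$ and $d\ge Ck^2$, (F2) and Chebyshev's inequality show that, with probability at least $0.9$,

$$\|M\|\le3\sqrt d,\qquad\sigma_{\min}(M)\ge\frac{\sqrt d}{4k},\qquad f^*\le\frac2k,\qquad\frac12\le\|y^*\|\le2.\tag{8}$$

On this event the instance is valid. Fix the protocol's randomness so that, with probability at least $0.7$, (8) holds and the output satisfies $f(\hat y)\le f^*+1/(1280k)$. Call this event success.

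**2. Success gives a small Rayleigh quotient.** On success,

$$\frac{\|\hat y-y^*\|^2}{16k^2}\le\frac{\|M(\hat y-y^*)\|^2}d=f(\hat y)^2-(f^*)^2\le\frac5{1280k^2}.$$

Hence $\|\hat y-y^*\|\le1/4$.

Fix a $(1/k)$-net of the ball of radius $3$ with at most $(7k)^d$ points. Let $y'$ be the net point nearest to $\hat y$, and append it to the queries. On success, $\|y'\|\ge1/8$ and $f(y')\le6/k$. Therefore

$$\frac{x(y')^\top Ax(y')}{\|x(y')\|^2}\le\frac{2304\,d}{k^2}.$$

**3. Applying the key bound.** Apply Gram–Schmidt to the vectors $x(y)$ in query order, skipping dependent ones. Pad the result by a fixed rule to $q$ orthonormal vectors. This sequence satisfies both conditions of Lemma 6, with

$$\ln\mathcal N\le10B+1+d\ln(7k).$$

Its span contains $x(y')$, so $\lambda_{\min}(H)\le2304d/k^2$ on success. Lemma 6 gives

$$\frac{0.7\,k^2}{2304}\le2+\frac{16\big(10B+1+d\ln(7k)+(Q+1)^2\big)}{m-1}.$$

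We have $m-1\ge d/(2k)$. For $k$ above an absolute constant, it follows that $B+Q^2\ge cdk$. ∎

### D.2 Proof of Theorem 5

Return to $L_0=R_0=1$. Put $k=\lfloor(\kappa/5000)^{2/3}\rfloor$, $m=\lfloor d/2\rfloor$ and

$$\gamma=\frac1{4k^{3/2}},\qquad r=\frac\gamma{50},\qquad\mu=r\sqrt k,\qquad\eta=3r,\qquad\beta=\frac\eta k .$$

Then $10\varepsilon<r/2$ and $\beta\le\gamma/2$. The hypothesis gives $d\ge Ck^5\ln(kQ)$.

**1. The instance.** Let $A\in\mathbb R^{m\times d}$ be standard Gaussian, and let $\mathcal C$ be the unit ball of $\ker A$. Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors in $\ker A$. Define

$$f^{(j)}(x)=\max\Big\{\operatorname{dist}(x,\mathcal C)-r,\ \ \mu\max_{l\le j}\big(\langle v_l,x\rangle-l\gamma\big)\Big\},\qquad f=f^{(k)}.$$

The oracle returns a subgradient of the first maximizing piece in the displayed order. For the distance piece, this choice depends only on $x$ and $A$.

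The function $f$ is convex, $1$-Lipschitz and at least $-r$. It equals $-r$ at the unit vector $-k^{-1/2}\sum_lv_l$. The instance is therefore valid, and $f^*=-r$ is a known constant. Fix the protocol's randomness so that $f(\hat x)<-r/2$ with probability at least $0.8$.

**2. A regularity event.** For $j<k$, the run on $f^{(j)}$ depends only on $A,v_1,\dots,v_j$. Given these, each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d/4$.

Let $\mathcal E$ be the event that both of the following hold:

- $\|A\|\le3\sqrt m$.
- For all $1\le j<l\le k$, every query or output $x$ of the run on $f^{(j)}$ with $\|x\|\le2$ satisfies $|\langle v_l,x\rangle|\le\beta$.

By (F2) and (F3),

$$\Pr(\mathcal E^c)\le2e^{-cd}+2k^2(Q+1)e^{-d\beta^2/32}\le0.1 .$$

Assume now that $\mathcal E$ holds and $f(\hat x)<-r/2$. This has probability at least $0.7$.

**3. Informative queries.** Fix $j<k$. Suppose that the runs on $f$ and $f^{(j)}$ receive identical replies. They then have the same output. Either $\|\hat x\|>2$, which gives $f(\hat x)>0$, or

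$$f(\hat x)\ge-\mu(\beta+k\gamma)\ge-r/2 .$$

Both cases contradict our assumption.

So there is a first round in which the replies differ. Let $x_j$ be a point of that round at which they differ. It is queried in both runs, and at $x_j$ some piece $l>j$ strictly exceeds $f^{(j)}$.

Comparison with the distance piece gives $\|x_j\|-1-r\le\mu\|x_j\|$, so $\|x_j\|\le2$. The event $\mathcal E$ therefore applies to $x_j$. Comparing piece $l$ with piece $j$ and with the distance piece, we obtain

$$|\langle v_i,x_j\rangle|\le\beta\ \ (i>j),\qquad\langle v_j,x_j\rangle\le-\gamma/2,\qquad\operatorname{dist}(x_j,\mathcal C)\le r.\tag{9}$$

Let $s=k-1$, $X=[x_1,\dots,x_s]$ and $V=[v_1,\dots,v_s]$. The last inequality in (9) gives

$$\|AX\|_F^2\le ms\eta^2.\tag{10}$$

By the first two inequalities, $V^\top X=U+E$, where $U$ is upper triangular, $|\det U|\ge(\gamma/2)^s$ and $\|E\|\le k\beta=\eta$. Hence $U^\top U\preceq2(X^\top X+\eta^2I)$, and

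$$\det\big(I+X^\top X/\eta^2\big)\ge\Big(\frac{\gamma^2}{8\eta^2}\Big)^s\ge e^{3s}.\tag{11}$$

**4. Counting.** For a fixed matrix $X$, a Gaussian integral gives

$$\mathbb E\exp\Big(-\frac{\|AX\|_F^2}{2\eta^2}\Big)=\det\big(I+X^\top X/\eta^2\big)^{-m/2}.$$

By Markov's inequality, a fixed $X$ satisfying (11) also satisfies (10) with probability at most $e^{ms/2}e^{-3ms/2}=e^{-ms}$.

The protocol's list of query sequences yields at most $2^{10B+1}Q^s$ candidate matrices $X$, all fixed independently of $A$. A union bound gives

$$0.7\le2^{10B+1}Q^se^{-ms}.$$

Since $\ln Q\le m/2$, we conclude that $B\ge cdk\ge c'd\kappa^{2/3}$. ∎
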